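# How to Choose without Knowing the Discount Factor

Claude

*Autonomous unpublished manuscript*

## An Undominated Rule that Learns at the Optimal Rate

**Abstract**

An individual chooses repeatedly among finitely many actions with unknown bounded payoffs. He has no prior, and he discards a rule if another one does at least as well in every decision and better in some. We ask whether a single rule can pass this test for all discount factors, from complete myopia to complete patience. Bayesian rules fail it, and so does Thompson sampling. We construct a rule that passes. The same rule is undominated for every finite horizon, and it attains the Lai–Robbins bound whenever the best action is unique.

Keywords: ex-ante dominance, admissibility, maximizing, incomplete learning, multi-armed bandit.

JEL classification: C44, D81, D83.

## 1 Introduction

Schlag (2001) selects rules for the two-armed bandit without using a prior. His main tool is *ex-ante dominance*, which compares the discounted expected payoffs of two rules in every decision. He applies it to one discount factor at a time, and the answers conflict. The Gradual Confidence Rule, which he selects for a myopic individual, need not find the better action. The rules he proposes for a completely patient individual always find it, but we will see that they are dominated for every discount factor below one. We ask whether this conflict can be avoided. *Is there one rule that is undominated for all discount factors in $[0,1]$?*

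There is reason to expect a negative answer. The usual way to obtain an undominated rule is to optimize against a prior, and a Bayesian who discounts may stop experimenting too early (Rothschild, 1974, Banks and Sundaram, 1992, Brezzi and Lai, 2000, and, for myopic agents with correlated priors, Banihashem et al., 2023). Other rules find the best action at the optimal logarithmic rate of Lai and Robbins (1985), for instance those of Cappé et al. (2013) and Garivier et al. (2018). Their guarantees leave open that some other rule does better in every decision. Regret bounds for approximately Bayesian rules (Lai, 1987, Lattimore, 2015) concern rules that depend on the horizon. Kawato and Sakaguchi (2026) study dominance among two-stage experiments. We know of no rule in the literature that has been shown both to find the best action in every decision and to be undominated for even one discount factor below one.

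We show that the answer is positive, and that it costs nothing in the asymptotic rate of learning. Call the failures of an action and the successes of its rivals the *evidence against* that action. We first prove that any rule that chooses the action with the least evidence against it, as measured by a monotone quasiconcave function, is undominated for every discount factor below one and for every finite horizon. We then construct a rule in this class that attains the Lai–Robbins bound.

The first step compares orders of magnitude near the boundary of the parameter space. This idea comes from stepwise Bayes proofs of admissibility in finite sample spaces (Hsuan, 1979, Brown, 1981). The second step builds on the Kullback–Leibler confidence bounds of Lai (1987) and Cappé et al. (2013). Their index does not have the product form that we need, so we split it into a family of indices that do and cycle slowly through the family.

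Section two describes the setting. Section three defines dominance and rules out the obvious candidates. Section four introduces our class of rules, and Sections five and six treat impatient and patient individuals. Section seven concludes. The rate of learning is proved in the appendix.

## 2 The Setting

There are $K\ge2$ actions (Schlag has $K=2$). In a *decision*, action $i$ yields independent payoffs with distribution $P_i$ on $[0,1]$ and mean $\pi_i\in(0,1)$. Let $\pi^*=\max_i\pi_i$. Action $i$ is *best* if $\pi_i=\pi^*$ and *worse* otherwise. A decision is *binary* if all payoffs are $0$ or $1$. Only the payoff of the chosen action is observed.

A *history* $h$ is a finite sequence of actions and their payoffs, and $|h|$ is its length. Given a history, let $N_i$ be the number of times action $i$ was chosen, let $S_i$ be the sum of its payoffs, and let $F_i=N_i-S_i$. We call $S_i$ and $F_i$ the *successes* and *failures* of $i$ even when they are not integers. A *behavioral rule* is a measurable map from histories to mixed actions. Every automaton is equivalent to such a rule.

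The *linear version* of a rule $f$ replaces each payoff $x$ by $1$ with probability $x$ and by $0$ otherwise, and applies $f$ to the resulting history. A rule of this form is called *linear*. Its expected payoffs are those of $f$ in the binary decision with the same means. Schlag's linear reinforcement rules are linear in this sense.

Schlag takes payoffs in the open interval. This makes no difference for linear rules. Our results on dominance among all rules do use the endpoints.

## 3 Selection

Let $E\pi_f(n)$ be the expected payoff of rule $f$ in round $n$. For $\delta\in[0,1)$ put
$$E\pi_f^\delta(n)=(1-\delta)\sum_{k\ge n}\delta^{k-n}E\pi_f(k),$$
and put $E\pi_f^1(n)=\liminf_T T^{-1}\sum_{k\le T}E\pi_f(k)$.

Following Schlag, $g$ *ex-ante dominates* $f$ for $\delta$ if in every decision the sequence $(E\pi_g^\delta(n))_{n\ge1}$ is lexicographically at least as large as that of $f$. A rule is *ex-ante undominated* if it dominates every rule that dominates it. We call $f$ *undominated for horizon $T$* if no rule earns at least as much in total over the first $T$ rounds in every decision, and more in some.

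A rule is *maximizing* if $E\pi_f(n)\to\pi^*$ in every decision. It is *maximizing on average* if $E\pi_f^1(1)=\pi^*$ in every decision. A rule that is maximizing on average dominates all others for $\delta=1$. Such rules exist, so they are exactly the undominated rules for $\delta=1$.

One way to keep learning is to give each action positive probability at all times. The maximizing rules in Proposition 10(ii) of Schlag (2001) do this, as does Thompson sampling in the form of Agrawal and Goyal (2012). Our first result applies to both.

**Proposition 1** *Let $K=2$. Let $f$ be a linear rule that treats the actions symmetrically and gives both positive probability after every history. Then there is no $\delta<1$ for which $f$ is ex-ante undominated, even among linear rules.*

**Proof.** It suffices to consider binary decisions. Put $\Delta=\pi_1-\pi_2$ and $\bar\pi=(\pi_1+\pi_2)/2$. Let $w$ start with a fair coin, stay after a success and switch after a failure. By Proposition 2 of Schlag (2001),
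$$E\pi_w(2)-\bar\pi=\frac{\Delta^2}{2},\qquad E\pi_w^\delta(1)-\bar\pi=\frac{\delta\Delta^2}{2(1+\delta(1-\pi_1-\pi_2))}\ge\frac{\delta\Delta^2}{4}.$$

Let $r$ toss a fair coin in each of the first $N\ge2$ rounds and then follow $f$. If $\Delta=0$, then $r$ chooses action one in round $n$ with probability $1/2$. In general, coupling the payoffs shows that this probability is within $n|\Delta|$ of $1/2$. So $E\pi_r(n)-\bar\pi$ is zero for $n\le N$ and at most $n\Delta^2$ for $n>N$. Given $\delta<1$, we can therefore choose $N$ so that $w$ dominates $r$, strictly whenever $\Delta\ne0$.

Let $c_g(h)$ be the product of the probabilities that a rule $g$ assigns to the actions in $h$. There are finitely many binary histories of length at most $N$, so $c_f\ge\varepsilon c_r$ for some $\varepsilon\in(0,1)$. Then $(c_f-\varepsilon c_r)/(1-\varepsilon)$ defines a rule $f'$, and $f$ is equivalent to using $r$ with probability $\varepsilon$ and $f'$ otherwise. Replacing $r$ by $w$ gives a rule that dominates $f$ and is not dominated by it. ■

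Bayesian rules fail at the other end. Call a rule *Bayes optimal* for a prior and a discount factor if it maximizes the posterior expected discounted payoff after every history that it reaches. The next result is a version of Rothschild's argument.

**Proposition 2** *Let $\delta<1$. Consider a prior on binary decisions under which, with positive probability, the means are not all equal. Then no Bayes optimal rule is maximizing on average.*

**Proof.** Suppose that $f$ is maximizing on average. Then in every binary decision it almost surely chooses every action infinitely often. Indeed, suppose that with positive probability some finite sequence is the complete list of payoffs ever received from action $j$. This event keeps positive probability when $\pi_j$ is raised above all other means, and $f$ then fails to be maximizing on average.

So the means are almost surely determined by the infinite history. By martingale convergence, the posterior expectation $d_i(n)$ of $\pi^*-\pi_i$ converges to its true value. The individual can always keep one action forever, so a Bayes optimal rule chooses $j$ only if $(1-\delta)d_j(n)\le\min_id_i(n)$. If $j$ is worse, this fails for all large $n$. Hence $f$ is not Bayes optimal. ■

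## 4 Convex Evidence Rules

The *evidence against action $i$* is the vector
$$e_i(h)=(S_1,\dots,S_{i-1},F_i,S_{i+1},\dots,S_K)\in\mathbb R_+^K .$$
Let $V_1,\dots,V_K:\mathbb R_+^K\to\mathbb R$ be measurable, nondecreasing and quasiconcave. The associated *convex evidence rule* $f$ chooses after $h$ the action $f(h)$ that minimizes $V_i(e_i(h))$. Ties go to the smallest $i$. The *rank* of $h$ is the smallest of the pairs $(V_i(e_i(h)),i)$, where pairs are ordered lexicographically.

Such a rule repeats an action after a payoff of $1$. This payoff leaves the evidence against that action unchanged and adds to the evidence against the others.

### 4.1 Some Examples

Let $K=2$ and let $j$ denote the action other than $i$. With $V_i=F_i$, the linear version is the two-state rule that Schlag selects, started with action one. It is also a least failures rule (Kelly, 1981). With $V_i=F_i+S_j$, the linear version is the Gradual Confidence Rule, again started with action one. Weighted sums of $F_i$ and $S_j$ give the rules that Feldman (1962) proved optimal for symmetric two-point priors.

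For any $K$ one may take every $V_i$ equal to
$$\Lambda(y)=\sum_{j=1}^K\log(1+y_j). \tag{1}$$
This rule chooses the action with the largest ratio $(1+S_i)/(1+F_i)$. In binary decisions it describes a myopic Bayesian with independent uniform priors.

### 4.2 Separation

We use quasiconcavity only through the following lemma.

**Lemma 3** *Let $f$ be a convex evidence rule. Consider the histories with payoffs in a finite set $X\subset[0,1]$.*

*(i) Every nonempty set of such histories has a member of least rank.*

*(ii) Let $h^*$ be such a history and let $i=f(h^*)$. There is $a\in(0,\infty)^K$ such that*
$$a\cdot e_i(h)\ge a\cdot e_i(h^*)+1$$
*for every such history $h$ that has $f(h)\ne i$ and rank at least that of $h^*$.*

**Proof.** The coordinates of the evidence lie in the set $\Sigma$ of finite sums of the numbers $x$ and $1-x$ with $x\in X$. This set has finitely many points in each bounded interval, so it is ordered like $\mathbb N$. By Dickson's lemma, every subset of $\Sigma^K$ has finitely many minimal elements, and each of its elements lies above one of them. Since each $V_i$ is nondecreasing, (i) follows.

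For $h$ as in (ii), the pair $(V_i(e_i(h)),i)$ is strictly larger than the rank of $h$, and hence than the rank of $h^*$. So $V_i(e_i(h))>V_i(e_i(h^*))$. Let $Y$ be the finite set of minimal elements among these vectors $e_i(h)$. We may assume that $Y$ is nonempty.

By monotonicity and quasiconcavity, $V_i>V_i(e_i(h^*))$ on the closed convex set $\operatorname{conv}Y+\mathbb R_+^K$. This set therefore does not contain $e_i(h^*)$. Separation gives $a\ge0$ with $a\cdot e_i(h^*)<a\cdot y$ for all $y\in Y$. As $Y$ is finite, we can perturb $a$ to make it strictly positive and then rescale it. ■

Now suppose that $X$ contains $0$ and $1$. For an action $i$, a vector $a\in(0,\infty)^K$ and $\varepsilon\in(0,1)$, define the decision $P(i,a,\varepsilon)$ on $X$ by
$$P_i(x)=\frac{\varepsilon^{a_i(1-x)}}{Z_i(\varepsilon)},\qquad P_j(x)=\frac{\varepsilon^{a_jx}}{Z_j(\varepsilon)}\quad(j\ne i).$$
The normalizing constants are at least one and tend to one as $\varepsilon\to0$. In this limit action $i$ pays $1$ and the others pay $0$. When the actions in $h$ are chosen, the payoffs in $h$ are drawn with probability
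$$Q_\varepsilon(h)=\varepsilon^{a\cdot e_i(h)}\prod_jZ_j(\varepsilon)^{-N_j}. \tag{2}$$

## 5 Impatience

Let $f$ be a convex evidence rule and let $g$ be any rule. Consider a history $h$ in which every action is the one prescribed by $f$. Let $c(h)$ be the product of the probabilities that $g$ assigns to the actions in $h$, multiplied by the probability that $g$ does not choose $f(h)$ after $h$. We call $h$ a *departure* if $c(h)>0$. If there is no departure of length less than $T$, then in every decision $g$ plays exactly as $f$ does in the first $T$ rounds.

**Proposition 4** *Let $\delta\in(0,1]$ and $T\le\infty$, with $\delta<1$ or $T<\infty$. Put $W_g=\sum_{n\le T}\delta^{n-1}E\pi_g(n)$. If $g$ has a departure of length less than $T$ from a convex evidence rule $f$, then $W_g<W_f$ in some decision. If the departure is a binary history, the decision can be taken to be binary.*

**Proof.** Let $X$ consist of $0$, $1$ and the payoffs in the given departure. Let $H$ be the set of all departures of length less than $T$ with payoffs in $X$. Choose $h^*\in H$ of least rank. Put $i=f(h^*)$, take $a$ from Lemma 3, and put $\alpha=a\cdot e_i(h^*)$.

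In the decision $P(i,a,\varepsilon)$, run the two rules on the same payoffs until their actions first differ. This happens after $h\in H$ with probability $c(h)Q_\varepsilon(h)$. Hence
$$W_g-W_f=\sum_{h\in H}c(h)Q_\varepsilon(h)\,\delta^{|h|}G_\varepsilon(h),\qquad\sum_{h\in H}c(h)Q_\varepsilon(h)\le1. \tag{3}$$
Here $G_\varepsilon(h)$ is the expected discounted continuation payoff of $g$, given that it departs after $h$, minus that of $f$ after $h$.

First consider $h\in H$ with $f(h)=i$. The rule $g$ chooses another action in the next round, while $f$ keeps $i$ for as long as it pays $1$. So
$$G_\varepsilon(h)\le\max_{j\ne i}\pi_j-1+\sum_{0\le k<T}\delta^k\left(1-P_i(1)^{k+1}\right).$$
The right side does not depend on $h$ and tends to $-1$ as $\varepsilon\to0$. For small $\varepsilon$ all these terms of (3) are therefore negative. By (2), the term of $h^*$ is at most $-\frac12c(h^*)\delta^{|h^*|}\varepsilon^\alpha$.

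Now consider $h\in H$ with $f(h)\ne i$. Fix $\varepsilon_0$ so small that $\bar Z=\max_jZ_j(\varepsilon_0)$ satisfies $(\delta\bar Z)^n\le2$ for all $n<T$. Lemma 3 gives $a\cdot e_i(h)\ge\alpha+1$. So for $\varepsilon\le\varepsilon_0$,
$$\delta^{|h|}Q_\varepsilon(h)\le\delta^{|h|}(\varepsilon/\varepsilon_0)^{\alpha+1}\varepsilon_0^{a\cdot e_i(h)}\le2(\varepsilon/\varepsilon_0)^{\alpha+1}Q_{\varepsilon_0}(h).$$
Also $G_\varepsilon(h)\le\sum_{0\le k<T}\delta^k<\infty$. By the inequality in (3) at $\varepsilon_0$, these terms sum to at most a constant times $\varepsilon^{\alpha+1}$. Thus $W_g<W_f$ for small $\varepsilon$. ■

**Corollary 5** *Every convex evidence rule is ex-ante undominated among all rules for every $\delta\in[0,1)$, and undominated for every finite horizon. Its linear version has the same properties among linear rules.*

**Proof.** For $\delta\in(0,1)$, a dominating rule $g$ satisfies $W_g\ge W_f$ in every decision, with $T=\infty$. It therefore has no departure and plays as $f$ does. For a finite horizon, apply Proposition 4 with $\delta=1$.

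For $\delta=0$, suppose that the shortest departure has length $n-1$. The two rules then agree before round $n$. Proposition 4 with $T=n$ and discount factor one gives a decision in which $E\pi_g(n)<E\pi_f(n)$, so $g$ does not dominate $f$.

For linear rules, use binary histories throughout. ■

A convex evidence rule agrees with Bayesian behavior over any finite stretch of time. The recursion in the next proof is like the one behind Afriat's (1967) theorem.

**Proposition 6** *Let $f$ be a convex evidence rule, $T<\infty$ and $\bar\delta<1$. There is a prior on finitely many binary decisions such that, for every $\delta\le\bar\delta$, every Bayes optimal rule plays as $f$ does in the first $T$ rounds of any binary decision.*

**Proof.** List the binary histories of length less than $T$ as $h_1,h_2,\dots$ in order of nonincreasing rank. Put $i_r=f(h_r)$, take $a_r$ from Lemma 3 with $h^*=h_r$, and let
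$$\psi_r(h)=c_r+a_r\cdot\left(e_{i_r}(h)-e_{i_r}(h_r)\right).$$
For $r=1,2,\dots$, first choose $c_r$ below $\psi_s(h_r)$ for all $s<r$. Then scale up $a_r$ until $\psi_r(h_s)>c_s$ for all $s<r$ with $i_s\ne i_r$. As a result, $\psi_s(h_r)>\psi_r(h_r)$ whenever $i_s\ne i_r$.

Give $P(i_s,a_s,\varepsilon)$ a prior weight proportional to $\varepsilon^{\psi_s(\emptyset)}$. By (2), its posterior weight after $h_r$ is proportional to $(1+o(1))\varepsilon^{\psi_s(h_r)}$. So the posterior mean payoff of $i_r$ tends to one, and that of every other action tends to zero. Keeping $i_r$ forever is then worth $1-o(1)$, while any plan that starts with another action is worth at most $\bar\delta+o(1)$. Take $\varepsilon$ small. ■

## 6 Patience

It remains to find a convex evidence rule that learns. Write $N_j(T)$ for the number of choices of $j$ in the first $T$ rounds, and let
$$\mathrm{kl}(x,p)=x\log\frac xp+(1-x)\log\frac{1-x}{1-p}.$$
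Lai and Robbins (1985) consider rules whose expected number of worse choices is $o(T^c)$ for every $c>0$ in every binary decision. They show that any such rule satisfies
$$\liminf_{T\to\infty}\frac{EN_j(T)}{\log T}\ge\frac1{\mathrm{kl}(\pi_j,\pi^*)} \tag{4}$$
for each worse action $j$ in each binary decision. For linear rules, (4) therefore applies in all decisions.

### 6.1 The Alternating Optimism Rule

We modify (1) by overstating successes and understating failures. Let
$$D(x,y)=x\log(x/y)-x+y$$
be the Poisson divergence, with $D(0,y)=y$. For $x>0$ and $b\ge0$, the set $\{y>0:D(x,y)\le b\}$ is an interval $[L(x,b),U(x,b)]$ that contains $x$. Put $L(0,b)=0$ and $U(0,b)=b$.

**Lemma 7** *The functions $L$ and $U$ are continuous on $\mathbb R_+^2$, homogeneous of degree one and nondecreasing in $x$. For $x>0$ their logarithms are concave in $x$, and*
$$xe^{-1-b/x}\le L(x,b)\le x\le U(x,b)\le2(x+b).$$

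**Proof.** Homogeneity is inherited from $D$. The bounds follow from $D(x,y)\ge x\log(x/y)-x$ and $D(x,y)\ge y/2-x\log2$. Continuity is clear for $x>0$. At $x=0$ it follows from the bounds and the equation $U-b=x+x\log(U/x)$.

If $b=0$, both functions equal $x$. If $b>0$, let $y$ be either of them and differentiate $D(x,y)=b$:
$$\frac{d\log y}{dx}=\frac{\log y-\log x}{y-x}=\int_0^1\frac{dr}{rx+(1-r)y}.$$
This is positive, so $y$ increases with $x$. The integral therefore decreases with $x$. ■

For $t\ge1$ define
$$u_t(S)=U\!\left(S+t^{3/4},\,t\sin^2\sqrt t\right),\qquad l_t(F)=L\!\left(F+t^{2/3},\,t\cos^2\sqrt t\right).$$
For $y\in\mathbb R_+^K$ define
$$\Gamma_i(t,y)=\log l_t(y_i)+\sum_{j\ne i}\log u_t(y_j),\qquad V_i(y)=\min\{t\ge1:\Gamma_i(t,y)\le t\}.$$

Lemma 7 gives $1\le u_t(S)/(1+S)\le4t$ and $e^{-1-t^{1/3}}\le l_t(F)/(1+F)\le t$. So there is a constant $C\ge1$, depending only on $K$, with
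$$|\Gamma_i(t,y)-\Lambda(y)|\le Ct^{1/3}. \tag{5}$$
Since $\Gamma_i$ is continuous, the minimum that defines $V_i$ exists. Moreover
$$\{y:V_i(y)>v\}=\bigcap_{1\le t\le v}\{y:\Gamma_i(t,y)>t\},$$
and each $\Gamma_i(t,\cdot)$ is nondecreasing and concave. Hence $V_i$ is nondecreasing and quasiconcave. We call the resulting convex evidence rule the *Alternating Optimism Rule*.

The rule has a simple description in terms of indices. Call $t_n=\min_iV_i(e_i)$, evaluated at the start of round $n$, the *clock*. It is nondecreasing. If $t_n>1$, continuity gives $\Gamma_i(t_n,e_i)\ge t_n$ for all $i$, with equality for the chosen action. Now
$$\Gamma_i(t,e_i)=\sum_j\log u_t(S_j)-\log I_i(t),\qquad\text{where }I_i(t)=\frac{u_t(S_i)}{l_t(F_i)}.$$
So *whenever $t_n>1$, the rule chooses an action with the largest index $I_i(t_n)$.*

The index is an optimistic estimate of the odds of success. A total allowance $t$ is divided between overstating successes and understating failures, and the division swings back and forth. The Kullback–Leibler confidence bound corresponds to the most favorable division for each action separately. Our rule uses a common division, so an action has to wait until the division suits it. The clock runs on the scale of $\log n$, and one swing takes only $O(\sqrt t)$ units of clock time. The proof shows that this wait is too short to affect the rate.

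### 6.2 The Rate of Learning

**Proposition 8** *Consider the Alternating Optimism Rule in a decision with $\nu$ best actions.*

*(i) Every worse action $j$ satisfies*
$$\limsup_{T\to\infty}\frac{EN_j(T)}{\log T}\le\frac{\nu}{\mathrm{kl}(\pi_j,\pi^*)}.$$

*(ii) If $\nu=1$ and the payoff of the best action is not constant, then $E\pi(n)\to\pi^*$.*

The proof is in the appendix. By (i), the rule and its linear version are maximizing on average. Binary payoffs with means in $(0,1)$ are never constant, so (ii) applies to the linear version whenever $\nu=1$. Together with Corollary 5, this answers our question.

**Corollary 9** *The Alternating Optimism Rule is ex-ante undominated among all rules for every $\delta\in[0,1]$, and undominated for every finite horizon. It attains (4) in every binary decision with a unique best action.*

*Its linear version has the same dominance properties among linear rules, and attains (4) in every decision with a unique best action. For $K=2$ the linear version is maximizing.*

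By Proposition 6, no finite record of its choices in binary decisions distinguishes this rule from a myopic Bayesian. By Proposition 2, no prior under which the actions can differ accounts for all of its choices, for any $\delta<1$.

## 7 Conclusion

Ex-ante dominance does not force an individual to settle on a discount factor. One rule is undominated under myopia, under complete patience, at every discount factor in between and at every finite horizon. It also learns at the Lai–Robbins rate. Incomplete learning is thus a consequence of holding a prior, and does not follow from impatience and dominance alone.

The result has three limits. First, the rule starts with a fixed action and later experiments, so it is not ex-ante improving in Schlag's sense for $\delta=0$. We do not know whether that property can be added. Second, Proposition 4 uses decisions with means close to the ends of the payoff interval. It does not cover an individual who knows that the means lie in a smaller interval. Third, when three or more actions are available and several are best, our bound exceeds (4) by the factor $\nu$.

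## A Proof of Proposition 8

Assume that some action is worse, and fix a best action $i^*$. Choose $\gamma>0$ so that $p=\pi^*-\gamma$ exceeds $\pi_j+\gamma$ for every worse $j$. Put $\theta=p/(1-p)$. For $x,y\ge0$ let
$$J(x,y)=\begin{cases}(x+y)\,\mathrm{kl}\!\left(\dfrac{x}{x+y},\,p\right)&\text{if }x<\theta y,\\[2mm]0&\text{otherwise.}\end{cases}$$
This function is continuous and homogeneous of degree one. The next lemma relates it to the index, using the standard relation between binomial and Poisson likelihoods.

**Lemma 10** *Let $x,y\ge0$ and $t>0$.*

*(i) If $U(x,\beta t)\ge\theta L(y,(1-\beta)t)$ for some $\beta\in[0,1]$, then $J(x,y)\le t$.*

*(ii) If $J(x,y)<t$, then $U(x,\beta t)>\theta L(y,(1-\beta)t)$ for some $\beta\in[0,1]$.*

**Proof.** If $x\ge\theta y$, then (i) is trivial and (ii) holds with $\beta=1$. Let $x<\theta y$. For every $z>0$,
$$D(x,pz)+D(y,(1-p)z)=J(x,y)+D(x+y,z). \tag{6}$$

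In (i), the intervals $[x,U(x,\beta t)]$ and $[\theta L(y,(1-\beta)t),\theta y]$ have a common point, which we write as $pz>0$. Then $(1-p)z$ lies in $[L(y,(1-\beta)t),y]$. So the left side of (6) is at most $\beta t+(1-\beta)t=t$, and (i) follows because $D\ge0$.

In (ii), take $z=x+y$ and define $\beta$ by $(1-\beta)t=D(y,(1-p)z)$. Since $(1-p)z<y$, we have $L(y,(1-\beta)t)=(1-p)z$. By (6), $\beta t>D(x,pz)$. Hence $U(x,\beta t)>pz=\theta(1-p)z$. ■

Let $\lambda_n=\min_i\Lambda(e_i)$ at the start of round $n$. We have
$$|t_n-\lambda_n|\le Ct_n^{1/3}. \tag{7}$$
If $t_n>1$, this follows from (5) and $t_n=\min_i\Gamma_i(t_n,e_i)$. If $t_n=1$, it follows from $0\le\lambda_n\le1+C$. Also by (5), the action $i$ chosen in round $n$ satisfies
$$\log(1+F_i)\le t_n+Ct_n^{1/3}. \tag{8}$$

**Proof of (i).** Draw the whole payoff sequence of each action in advance. Throughout, $t_0$ is a sufficiently large constant that depends only on the decision and on $\gamma$.

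*Step 1: the size of the sampling errors.* Let $M$ be the largest $m$ such that the average of the first $m$ payoffs of some action differs from its mean by at least $\gamma$. Put $M=0$ if there is no such $m$. Let $J_m$ be the value of $J$ at the successes and failures in the first $m$ payoffs of $i^*$, and put $Y=\sup_mJ_m$.

Hoeffding (1963, Theorem 1) shows the following for an average of $m$ independent payoffs in $[0,1]$ with mean $\pi$. It is at most $x\le\pi$ with probability at most $e^{-m\,\mathrm{kl}(x,\pi)}\le e^{-2m(\pi-x)^2}$, and likewise for upper deviations. A union bound gives $\Pr(M\ge y)=O(e^{-2\gamma^2y})$.

For $y>0$, the event $J_m\ge y$ is empty unless $m\ge y/\mathrm{kl}(0,p)$. Otherwise it says that the average payoff is at most the number $x<p$ with $m\,\mathrm{kl}(x,p)=y$. Since
$$\mathrm{kl}(x,\pi^*)-\mathrm{kl}(x,p)-\mathrm{kl}(p,\pi^*)=(p-x)\log\frac{\pi^*(1-p)}{p(1-\pi^*)}\ge0,$$
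its probability is at most $e^{-y-m\,\mathrm{kl}(p,\pi^*)}$. Summing over $m\ge y/\mathrm{kl}(0,p)$ gives
$$\Pr(Y>y)=O\left(e^{-(1+\kappa)y}\right),\qquad\kappa=\mathrm{kl}(p,\pi^*)/\mathrm{kl}(0,p)>0.$$

Let $\eta=\min\{\kappa/2,\gamma^2\}$ and
$$\tau=\max\{t_0,\ (1+\eta)Y,\ \eta M\}.$$
Then $\Pr(\tau>y)=O(e^{-cy})$ for some $c>1$. Consequently
$$E\exp\left(\tau+C\tau^{1/3}\right)<\infty. \tag{9}$$

*Step 2: a worse action with a high index has rarely been chosen.* For a worse action $j$, put $\rho=\pi_j+\gamma$ and $b_j=(1+\gamma)/\mathrm{kl}(\rho,p)$. We claim that
$$t\ge t_0/2\ \text{ and }\ I_j(t)\ge\theta\quad\text{imply}\quad N_j\le\max\{M,b_jt\}. \tag{10}$$

Suppose that $N_j$ exceeds both numbers. Then $S_j\le\rho N_j$ and $F_j\ge(1-\rho)N_j$. Monotonicity of $U$ and $L$, together with Lemma 10(i), gives
$$N_j\,J\!\left(\rho+t^{3/4}/N_j,\ 1-\rho\right)\le t.$$
Here $t^{3/4}/N_j\le t^{-1/4}/b_j$ and $J(\rho,1-\rho)=(1+\gamma)/b_j$. For large $t_0$, the value of $J$ in the display is therefore at least $1/b_j$. This contradicts $N_j>b_jt$.

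*Step 3: once $t_n\ge\tau$, the chosen action has index at least $\theta$.* Suppose instead that $t=t_n\ge\tau$ and that all indices in round $n$ are below $\theta$. We will find an earlier interval that the clock could not have crossed.

For large $t_0$ we have $t^{3/4}\ge\theta t^{2/3}$. Since $I_i(t)\ge(S_i+t^{3/4})/(F_i+t^{2/3})$, every action has $S_i<\theta F_i$, that is, an average payoff below $p$. So every best action has been chosen at most $M\le t/\eta$ times before round $n$. Let $B$ be the largest of $1/\eta$ and the numbers $b_j$.

For $k\le n$, let $w_k=(S_{i^*},F_{i^*})/t$, evaluated at the start of round $k$. As $Y\le t/(1+\eta)$, these points lie in the compact set
$$\mathcal C=\left\{(x,y)\in\mathbb R_+^2:\ x+y\le B,\ J(x,y)\le1/(1+\eta)\right\}.$$
Put $\phi((x,y),\beta)=U(x,\beta)-\theta L(y,1-\beta)$. By Lemma 10(ii), the continuous function $\max_\beta\phi(\cdot,\beta)$ is positive on $\mathcal C$. By compactness and uniform continuity there is $\varepsilon\in(0,1/2)$, independent of $t_0$, with the following property. For each $w\in\mathcal C$ there is $\beta(w)\in[0,1]$ such that
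$$\phi(w',\beta')>0\quad\text{whenever }\|w'-w\|_1\le2\varepsilon\text{ and }|\beta'-\beta(w)|\le\varepsilon, \tag{11}$$
where $w'\in\mathbb R_+^2$ and $\beta'\in[0,1]$.

Fix an integer $R>B/\varepsilon$, and split $[\sqrt t-4R,\sqrt t)$ into $R$ half-open intervals of length $4$. Action $i^*$ is chosen at most $Bt$ times before round $n$. So for one of these intervals, say $A$, it is chosen at most $\varepsilon t$ times in the rounds $k$ with $\sqrt{t_k}\in A$. Let $w$ be the value of $w_k$ in the first round with $\sqrt{t_k}\ge\min A$.

The function $\sin^2$ is $1$-Lipschitz and takes every value in $[0,1]$ on any interval of length $3.5$. Hence $A$ contains an interval $[\sqrt{t'},\sqrt{t''}]$ of length $\varepsilon$ on which $\sin^2$ is within $\varepsilon$ of $\beta(w)$. For large $t_0$,
$$t/2\le t-8R\sqrt t\le t'<t''<t,\qquad t''-t'\ge\varepsilon\sqrt t .$$

Consider any round $k$ with $t_k\in[t',t'']$. By the choice of $A$, we have $\|w_k-w\|_1\le\varepsilon$. The point
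$$w'=\left(S_{i^*}+t_k^{3/4},\ F_{i^*}+t_k^{2/3}\right)/t_k$$
satisfies $\|w'-w_k\|_1\le B(t/t_k-1)+2t_k^{-1/4}\le\varepsilon$ for large $t_0$. By (11) and homogeneity, $I_{i^*}(t_k)>\theta$. The action chosen in round $k$ therefore has an index above $\theta$ as well. If it is worse, (10) shows that it has been chosen at most $Bt$ times before. If it is best, we have already shown the same bound.

Let $k^-$ be the last round with $t_k<t'$. It exists because $\lambda_1=0$, so that $t_1\le C^{3/2}$ by (7). Let $k^+\le n$ be the first round with $t_k>t''$. Round $k^-$ raises each $\Lambda(e_i)$ by at most $\log2$. The rounds strictly between $k^-$ and $k^+$ change only the coordinates of the actions chosen in them, and these coordinates remain at most $Bt+1$. Therefore
$$\lambda_{k^+}-\lambda_{k^-}\le\log2+K\log(Bt+2).$$
But (7) gives
$$\lambda_{k^+}-\lambda_{k^-}\ge\varepsilon\sqrt t-2Ct^{1/3}.$$
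For large $t_0$ these two inequalities are incompatible. This proves Step 3.

*Step 4: counting.* Let $j$ be worse, and consider the start of the last round $n\le T$ in which it is chosen. Suppose that $N_j>M$ at that time. If $t_n\ge\tau$, Steps 2 and 3 give $N_j\le b_jt_T$. If $t_n<\tau$, then (8) gives $(1-p)N_j\le F_j\le\exp(\tau+C\tau^{1/3})$. In all cases
$$N_j(T)\le b_jt_T+1+M+\frac{\exp(\tau+C\tau^{1/3})}{1-p}.$$
By (9),
$$EN_j(T)\le b_j\,Et_T+O(1). \tag{12}$$

Since $\lambda_T\le\sum_i\log(1+N_i(T))\le K\log(1+T)$, inequality (7) gives, on every sample path,
$$t_T\le\sum_i\log(1+N_i(T))+O\left((\log T)^{1/3}\right). \tag{13}$$
In particular $t_T=O(\log T)$, so (12) shows that $EN_j(T)=O(\log T)$ for every worse $j$. By Jensen's inequality, the worse actions then contribute $O(\log\log T)$ to the expectation of (13). Each best action contributes at most $\log(1+T)$. So $Et_T\le(\nu+o(1))\log T$. Insert this in (12), and then let $\gamma\to0$. ■

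**Proof of (ii).** Let $k=\lceil\log^2n\rceil$. By (i) and Markov's inequality, with probability $1-O(1/\log n)$ worse actions are chosen at most $k$ times in the first $n$ rounds. Suppose that this holds and that a worse action is chosen in round $n$. Then for some $m\in[n-k,n]$ the rule left $i^*$ immediately after choosing it for the $m$-th time. At that moment each count $N_j$ with $j\ne i^*$ was at most $k$.

Fix $m$, these counts and the payoff sequences of the worse actions. Let $\mathcal A$ be the set of pairs $(S_{i^*},F_{i^*})$ at which the rule chooses $i^*$. Raising $S_{i^*}$ or lowering $F_{i^*}$ preserves membership in $\mathcal A$.

Let $s$ be the sum of the first $m-1$ payoffs of $i^*$. A switch after the $m$-th payoff requires
$$(s,\,m-1-s)\in\mathcal A\qquad\text{and}\qquad(s,\,m-s)\notin\mathcal A .$$
If $s$ satisfies the first condition and $s'\ge s+1$, then $s'$ violates the second. So the values that satisfy both lie in an interval of length one. The payoff of $i^*$ is bounded and not constant, so by the Berry–Esseen theorem $s$ falls in this interval with probability $O(n^{-1/2})$, uniformly in the interval.

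There are at most $(k+1)^K$ choices of $m$ and the counts. The probability of a worse action in round $n$ is therefore $O(1/\log n)+O(k^Kn^{-1/2})$, which tends to zero. ■
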